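# Optimality of belief propagation in crowdsourcing: a threshold at four tasks per worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dawid–Skene model of crowdsourcing, in which every binary task is given to $\ell$ workers and every worker answers $r$ tasks. Belief propagation is known to attain the Bayes error once $\ell$ exceeds a constant that depends on the distribution of the worker reliabilities. Its optimality below this constant has been open. We show that, apart from finitely many pairs $(\ell,r)$ with $\ell\ge2$, belief propagation is optimal for every reliability distribution with positive mean if and only if $r\le4$. For $r\ge5$ we give explicit degrees, such as $(5,8)$ and $(3,11)$, at which it can be arbitrarily close to a random guess while the Bayes estimator is not. If $\ell$ is large and no worker is worse than a coin flip, the threshold moves to $r\le5$.

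## I. Introduction

Large training sets are often labeled by a crowd of workers whose reliabilities are unknown. To correct their mistakes, each task is given to several workers and the answers are aggregated. A good aggregation rule estimates labels and reliabilities together, since each is informative about the other.

The standard model for this problem is due to Dawid and Skene [1]. We consider its sparse version, introduced by Karger, Oh and Shah [2], where tasks are assigned according to a random $(\ell,r)$-regular bipartite graph. They gave an iterative algorithm whose budget is optimal up to a constant factor. Liu, Peng and Ihler [3] proposed to use belief propagation (BP).

Ok, Oh, Shin and Yi [4] proved that BP attains the exact asymptotic Bayes error when $\ell\ge C_{r,\pi}$, where $\pi$ is the reliability distribution. Their argument applies when majority voting is already accurate, so the constant is large for a weak crowd. Their experiments suggest that BP is also optimal for $\ell<C_{r,\pi}$, and they leave this regime open. Schmidt and Zdeborová [5] found that message passing can be suboptimal in a dense model, where each worker answers a positive fraction of all tasks. Their results for bounded degrees are numerical.

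More is known in community detection. There, BP is compared with an oracle that sees the true labels far from the root. At large degree both are described by a scalar map, and BP is optimal if this map has one fixed point [6], [7], [8]. For two symmetric communities, uniqueness holds at all degrees [9]. For hypergraph block models, the tightness of the Kesten–Stigum bound on the tree depends on the size of the hyperedges [10], [11]. These results do not cover the interaction created by a worker, which ranges over all mixtures of product laws on her $r$ answers.

*Our contribution.* Call a pair $(\ell,r)$ *safe* if BP is asymptotically optimal for every reliability distribution with positive mean.

- For $r\le4$, all pairs with $\ell\ge\ell_0$ are safe, where $\ell_0$ is an absolute constant. For sufficiently weak crowds, BP is optimal at every $\ell$.
- For $r\ge5$, no pair with $(\ell-1)(r-1)(r-4)^2>(3r-4)^2$ is safe. We construct an estimator on the random graph that beats BP.
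- Without adversarial workers, the positive result extends to $r=5$. For every $r\ge6$ and large $\ell$, it fails for the spammer–hammer distribution of [2].

The first two results decide all but finitely many pairs. We do not compute $\ell_0$, and the remaining pairs are listed in Section VI.

**Example 1.** Suppose that a small fraction $w$ of the workers is always right (hammers) and the others flip coins (spammers). If we know the true labels of $j$ tasks of a worker, she matches all of them with probability about $2^{-j}$. Her posterior reliability is then about $2^jw$, and otherwise it is zero. If each of her $r-1$ other labels is known with probability $a$, the mean square of her posterior reliability is therefore about $w^2(1+a)^{r-1}$. Knowledge of the labels thus has increasing returns at a worker, while additional answers have decreasing returns at a task. The workload $r$ decides which effect is stronger.

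*Notation.* We write $d=\ell-1$ and $k=r-1$. The letters $c,C$ denote positive constants whose values may change between lines. The variable $W$ is standard normal, and $Q(z)=\mathbb P(W>z)$.

### A. Model

There are $n$ tasks and $M=n\ell/r$ workers. The assignment graph $\mathcal G$ is a uniform matching of the $n\ell$ task half-edges with the $Mr$ worker half-edges. The labels $\sigma_i$ are independent uniform signs. The reliabilities $\theta_u\in[-1,1]$ are independent with known law $\pi$. Given these variables, every edge $e=(i,u)$ carries an independent answer $A_e\in\{\pm1\}$, equal to $\sigma_i$ with probability $(1+\theta_u)/2$.

Let $m_j=\int\theta^j\,d\pi$. Then $m_1^2\le m_2$, and $|m_j|\le m_2$ for $j\ge2$. The error of an estimator $T=T(\mathcal G,A)$ is
$$P_{err}(T)=\frac1n\sum_i\mathbb P(T_i\ne\sigma_i),$$
and $e_n^*$ denotes its minimum over all estimators.

### B. Belief propagation

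For $z\in[-1,1]^k$, define
$$D(z)=\int\prod_{j=1}^k(1+\theta z_j)\,d\pi,\qquad N(z)=\int\theta\prod_{j=1}^k(1+\theta z_j)\,d\pi ,$$
so that $|N|\le D\le2^k$.

> **Algorithm 1 (BP with $t$ rounds).**
> 1. Set $x_{i\to u}=0$ on every edge.
> 2. Repeat $t$ times: set $y_{u\to i}=A_{iu}\,\frac ND\big((A_{ju}x_{j\to u})_{j\ne i}\big)$, and then $x_{i\to u}=\tanh\sum_{u'\ne u}\operatorname{artanh}y_{u'\to i}$.
> 3. Output $T_i=\operatorname{sign}\sum_u\operatorname{artanh}y_{u\to i}$.

Let $e_{BP}$ be the limit of its error as first $n\to\infty$ and then $t\to\infty$. The choice $t=\log\log n$ of [4] gives the same limit, because neighborhoods of that depth are trees with high probability. We say that BP is *optimal* if $e_n^*\to e_{BP}$. If $\ell=1$ or $r=1$, the graph is a forest and BP is exact, so we assume $d,k\ge1$.

### C. Regular trees

On a tree, a message is the posterior mean of a label given the answers in one branch. Its unconditional law is symmetric. Let $x$ denote a task message and $y$ a worker message. By Bayes' rule, the vector $(A_{ju}x_{j\to u})_j$ has density $D$ with respect to $k$ independent copies of $x$. Hence, for even $\varphi$,
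$$\mathbb E\varphi(y)=\mathbb E\big[D\,\varphi(N/D)\big],\tag{1}$$
where $D$ and $N$ are evaluated at independent copies $x_1,\dots,x_k$. The task step from $y$ to $x$ obeys the same formula, with $d$ inputs and with $\pi$ replaced by the uniform law on $\{\pm1\}$. At the root there are $\ell$ inputs.

We start this recursion either from $x=0$, which describes BP, or from $x=\pm1$, which describes an oracle that knows the labels at the leaves. By forward and backward martingale convergence, the messages converge to fixed points $(x^-,y^-)$ and $(x^+,y^+)$. The first pair is the conditional expectation of the second given the answers in the branch.

Let $e^\pm$ be the corresponding errors at the root. Given the labels on the boundary of a tree neighborhood, the answers outside it are independent of the root label. Therefore, as in [4],
$$e^+\le\liminf e_n^*\le\limsup e_n^*\le e^-=e_{BP}.\tag{2}$$
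In particular, BP is optimal if $y^+=y^-$ almost surely.

We track $a=\mathbb Ex^2$, $b=\mathbb Ey^2$ and $s=db$. By (1) and Jensen's inequality,
$$b=\mathbb E[N^2/D]\ge\max\{m_1^2,\,2^{-k}P(a)\},\qquad P(a):=\mathbb EN^2=\sum_{j=0}^k\binom kj m_{j+1}^2a^j.\tag{3}$$

We use the following form of Taylor's formula. For symmetric $x$, put $\omega(z)=(\mathbb E|x-z|-|z|)/2$. Then $\mathbb E\varphi(x)=\varphi(0)+\int\varphi''\omega$ for smooth $\varphi$. The function $\omega$ is even, nonnegative and supported on the convex hull of the range of $x$. It satisfies $\int\omega=a/2$ and $\int z^2\omega=\mathbb Ex^4/12$. Jensen's inequality gives $\omega^-\le\omega^+$ for the two fixed points. Applying the formula in each variable yields
$$\mathbb E\Psi(x_1,\dots,x_k)=\sum_{S\subseteq[k]}\int\Big(\prod_{j\in S}\partial_j^2\Big)\Psi(z_S,0)\prod_{j\in S}\omega(z_j)\,dz_j.\tag{4}$$

## II. Properties of belief propagation

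**Theorem 1.** *There is an absolute constant $\ell_0$ with the following property. Let $m_1>0$, and suppose that $\ell\ge\ell_0$ or $m_2\le1/\ell_0$. Then BP is optimal if $r\le4$. It is also optimal if $r=5$ and $\pi$ is supported on $[0,1]$.*

**Theorem 2.** *Let $r\ge5$ and*
$$(\ell-1)(r-1)(r-4)^2>(3r-4)^2.\tag{5}$$
*There is $c=c(\ell,r)>0$ such that, for every $\delta>0$, some $\pi$ with a density and with $m_1>0$ satisfies*
$$e_{BP}\ge\tfrac12-\delta,\qquad\limsup_n e_n^*\le\tfrac12-c.$$

**Theorem 3.** *Let $r\ge6$. There are $\Gamma,c>0$ such that, for all large $\ell$, the law $\pi=(1-w)\delta_0+w\delta_1$ with $w=\sqrt{\Gamma/d}$ satisfies $\limsup_n e_n^*\le e_{BP}-c$.*

*a) The safe pairs.* Condition (5) holds for the following degrees.

| $r$ | 5 | 6 | 7 | 8 | 9–10 | 11–14 | $\ge15$ |
|---|---|---|---|---|---|---|---|
| $\ell\ge$ | 32 | 11 | 7 | 5 | 4 | 3 | 2 |

Thus, among pairs with $\ell\ge2$ and with finitely many exceptions, $(\ell,r)$ is safe if and only if $r\le4$. In particular, the constant $C_{r,\pi}$ of [4] can be chosen independently of $\pi$ if and only if $r\le4$. Among laws on $[0,1]$, it can be so chosen if and only if $r\le5$.

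*b) Why the threshold is four.* For large $d$, the task step gives $a\approx F(s)$, where
$$F(s)=\mathbb E\tanh^2(s+\sqrt sW).$$
For $r=4$, the least favorable worker step has $P(a)$ proportional to $(1+a)^3-1$. This leads to
$$G(s)=\tfrac13\big((1+F(s))^3-1\big)=s-s^4+O(s^5).$$
We prove that $G$ is concave. Its quadratic and cubic terms vanish, so the Gaussian approximation alone does not give uniqueness at finite $d$. We also need the sign of the first correction in $d^{-1/2}$. With a fourth power in place of the cube, the quadratic term is positive.

*c) Other algorithms.* BP computes the exact posterior given a tree neighborhood. The gaps in Theorems 2 and 3 therefore apply to all estimators that use only the answers within a bounded distance of a task. The estimators that beat BP in our proofs take exponential time. We do not prove hardness for general polynomial-time algorithms.

## III. Proof of Theorem 1

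In this section, constants depend only on $r$. We begin with the Gaussian channel. Concavity of $F$ is known [13], but we need the stronger statement for $G$.

**Lemma 4.** *For all $s>0$, we have (a) $G''(s)<0$ and (b) $4sF'(s)<1+F(s)$. Moreover, (c) $5F'(1)>1+F(1)$.*

*Proof.* Let $h$ be a Brownian motion with a uniform drift $\pm1$, observed at time $s$, and let $x=\tanh h$. Then $x$ is a martingale with quadratic variation $(1-x^2)^2ds$. The variable $h$ has density $e^{-s/2}\cosh h$ with respect to $\mathcal N(0,s)$.

Let $\nu(dv)=\frac12\operatorname{sech}(\pi v/2)\,dv$, whose characteristic function is $\operatorname{sech}$, and let $\Lambda=(1+v^2)/2$. Then
$$1-F=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sW)=\int e^{-s\Lambda}d\nu,\qquad F'=e^{-s/2}B,\tag{6}$$
where $B(s)=\mathbb E\operatorname{sech}^3(\sqrt sW)$. Claim (a) is equivalent to $-(1+F)F''>2F'^2$.

*The case $s\ge1/4$.* The product formula for $\cosh$ gives $\operatorname{sech}^3z=\mathbb Ee^{-Vz^2/2}$, where $V$ is a sum of independent exponential variables. Thus $B=\mathbb E(1+sV)^{-1/2}$. Integrating over $z$ gives $\mathbb EV^{-1/2}=\sqrt{\pi/8}$. By Hölder's inequality,
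$$-2B'=\mathbb E\big[V(1+sV)^{-3/2}\big]\ge\frac{B^3}{(\mathbb EV^{-1/2})^2}=\frac8\pi B^3.$$
Therefore
$$-F''\ge\tfrac12e^{-s/2}B\big(1+\tfrac8\pi B^2\big)\ge\sqrt{8/\pi}\;e^{s/2}F'^2.$$
By (6), $(1+F)e^{s/2}\ge2e^{1/8}-1>1.26>\sqrt{\pi/2}$. This proves (a) in this case.

*The case $s\le1/4$.* Write $F_j=\mathbb Ex^j$, so that $F_2=F$. Itô's formula gives $F'=1-2F+F_4$ and $F_4'=6(F-2F_4+F_6)$. Hence
$$-\tfrac12(1+F)F''-F'^2=5F_4-9F^2+11FF_4-F_4^2-3(1+F)F_6.\tag{7}$$

We claim that $F_4\ge g(F)$, where $g(F)=3F^2/(1+3F)$. At a point where this fails, the Cauchy–Schwarz inequality gives $F_4'\ge6(F-F_4)^2/F>6F/(1+3F)^2$. At the same point,
$$g'(F)F'\le\frac{6F}{(1+3F)^2}\cdot\frac{(1+\frac32F)(1+F-3F^2)}{1+3F}<\frac{6F}{(1+3F)^2}.$$
So $F_4-g(F)$ starts at zero and increases wherever it is negative, which proves the claim.

Gaussian integration by parts gives
$$F_{2j}\le\mathbb E[hx^{2j-1}]=s\big((2j-1)F_{2j-2}-(2j-2)F_{2j}\big).$$
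For $s\le1/4$, this yields $F\le1/4$, $F_4\le F/2\le1/8$ and $F_6\le5F_4/8$. Together with $9F^2\le3F_4(1+3F)$, these bounds show that (7) is at least $F_4\big((1+F)/8-F_4\big)>0$.

*Claim (b).* By (a), $sG'<G$, that is, $3sF'(1+F)^2<(1+F)^3-1$. This implies (b) when $(1+F)^3\le4$. Otherwise we use $B\le\sqrt{\pi/(8s)}$, which gives $4sF'\le\sqrt{2\pi/e}<1.53<4^{1/3}<1+F$.

*Claim (c).* The partial fraction expansion of $\tanh$ gives $\tanh z\le z-z^3/3+2z^5/15$ for $z\ge0$. Integrating, we obtain $\operatorname{sech}^jz\ge e^{-jz^2/2}(1+jz^4/12-jz^6/45)$. Hence
$$5B(1)+\mathbb E\operatorname{sech}W\ge5\cdot\frac{33}{64}+\frac{49}{48\sqrt2}>3.299>2\sqrt e.$$
By (6), this is (c). ∎

Next we show that the two fixed points can differ only when $dm_2^2$ is of order one. We use contraction of the Bhattacharyya coefficient, a method applied to the Ising model in [12].

**Lemma 5.** *If $m_1>0$ and $\mathbb P(y^+\ne y^-)>0$, then $c\le dm_2^2\le d(m_1^2+m_2^2)\le C$.*

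*Proof.* Let $Z_x=\mathbb E\sqrt{1-x^2}$ and $Z_y=\mathbb E\sqrt{1-y^2}\le e^{-b/2}$. By (1), $Z_x=Z_y^d$ and $Z_y=\mathbb E\sqrt{D^2-N^2}$.

Fix all inputs but the first, which we call $z$, and let $I_j=\int\theta^j\prod_{i\ge2}(1+\theta x_i)\,d\pi$. Unless $D^2-N^2$ vanishes identically, we can write
$$H(z):=\sqrt{D^2-N^2}=\sqrt{I_0^2-I_1^2}\,\sqrt{p_+p_-},\qquad p_\pm=1+c_\pm z,\qquad c_\pm=\frac{I_1\pm I_2}{I_0\pm I_1}\in[-1,1].$$
Differentiation gives
$$-(1-z^2)^{3/2}H''(z)=\sqrt{I_0^2-I_1^2}\;\frac{(c_+-c_-)^2(1-z^2)^{3/2}}{4(p_+p_-)^{3/2}}.\tag{8}$$

The fraction in (8) is at most $8$. For $|z|\le1/2$, this follows from $p_\pm\ge1/2$. For $|z|>1/2$, use $|c_+-c_-|\le2\max p_\pm$ and $1-z^2\le2\min p_\pm$.

If $m_2$ is small, then $I_0=1+O(\sqrt{m_2})$, $I_1=O(\sqrt{m_2})$ and $I_2=O(m_2)$. In that case $p_\pm\ge1/2$, and $c_+-c_-=2(I_0I_2-I_1^2)/(I_0^2-I_1^2)=O(m_2)$. So (8) is at most $Cm_2^2$ for every $\pi$, and $H(z)-Cm_2^2\sqrt{1-z^2}$ is convex.

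Replace $x^-$ by $x^+$ one input at a time. Jensen's inequality gives
$$Z_y^--Z_y^+\le Cm_2^2(Z_x^--Z_x^+)\le Cdm_2^2\,e^{-s^-/2}(Z_y^--Z_y^+).$$
The left side is positive by strict concavity, so $e^{s^-/2}\le Cdm_2^2$.

On the other hand, $a\ge1-Z_x\ge1-e^{-s/2}\ge s/(2+s)$. By (3), $s\ge2^{-k}d(m_1^2+m_2^2)\,a$ and $s>0$. Hence $s^-\ge2^{-k}d(m_1^2+m_2^2)-2$. The two bounds on $s^-$ prove the lemma. ∎

From now on, let $\eta=d^{-1/2}$ be small and let $m_1,m_2\le C\eta$. Then $D=1+O(\eta)$, $|y|\le C\eta$ and $s^\pm\le C$.

For a quantity $X$ with values $X^\pm$, write $\Delta X=X^+-X^-$. We write $X=O_j(K)$ if
$$|X^-|\le CK(s^-)^j\qquad\text{and}\qquad|\Delta X|\le CK(s^+)^{j-1}\Delta s.$$
For $j\ge1$ and $s^->0$, this implies
$$|\Delta(X/s)|\le CK(s^+)^{j-2}\Delta s.\tag{9}$$

**Lemma 6.** *Let $y^\pm$ be any symmetric variables bounded by $C\eta$, with $y^-$ a conditional expectation of $y^+$. Then the task step gives $a=F(s)+O_2(\eta^2)$.*

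*Proof.* Let $\varphi_v(z)=\sqrt{1-z^2}\cos(v\operatorname{artanh}z)$. Then $\int\varphi_v(z)\,d\nu=1-z^2$, and (1) gives $\mathbb E\varphi_v(x)=(\mathbb E\varphi_v(y))^d$. Put $g=d(1-\mathbb E\varphi_v(y))\in[0,2d]$.

For $|z|\le C\eta$, we have $\varphi_v''=-2\Lambda\varphi_v/(1-z^2)^2=-2\Lambda(1+O(\Lambda\eta^2))$. Taylor's formula and $\omega^-\le\omega^+$ therefore give
$$g=\Lambda s\,(1+O(\Lambda\eta^2)),\qquad\Delta g=\Lambda\,\Delta s\,(1+O(\Lambda\eta^2)).$$
Since $\int g\,d\nu=s$ and $\int\Lambda\,d\nu=1$, we have
$$F(s)-a=\int\big[(1-g/d)^d+g-e^{-\Lambda s}-\Lambda s\big]\,d\nu.$$

Move $(g,s)$ linearly from its lower to its upper value. The derivative of the integrand is
$$\big(1-(1-g/d)^{d-1}\big)\Delta g-(1-e^{-\Lambda s})\Lambda\,\Delta s.$$
On $[0,2d]$ we have $|(1-g/d)^{d-1}-e^{-g}|\le(g+g^2)/d$. So this derivative is $O(\Lambda^6\eta^2s^+\Delta s)$. All moments of $\nu$ are finite, which gives the bound on $\Delta(a-F(s))$. The same bound for the pair $(0,y^-)$ controls $a^--F(s^-)$. ∎

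**Lemma 7.** *Let $\beta=\binom k2(2m_2^3+6m_1m_2m_3)$. At the two fixed points,*
$$b=P(F(s))-\beta F(s)^2+O_1(\eta m_1^2)+O_2(\eta^4)+O_3(\eta^3).$$

*Proof.* We have $b=P(a)+\mathbb E\Psi$, where
$$\Psi=N^2/D-N^2=-N^2(D-1)+N^2(D-1)^2/D.$$
The two summands on the right and their derivatives are $O(\eta^3)$ and $O(\eta^4)$, respectively.

Apply (4). By Lemma 6, $a=O_1(1)$. Since $\omega^-\le\omega^+$, a term with $|S|=j$ whose derivative factor is bounded by $K$ is $O_j(K)$. The term with $S=\emptyset$ vanishes, and the terms with $|S|\ge3$ are $O_3(\eta^3)$.

For $|S|=1$, the derivative is $2(m_2-m_1^2)^2(1+m_1z)^{-3}-2m_2^2$. Only its even part contributes, and this part is $O(\eta m_1^2)$.

For $|S|=2$, the second summand contributes $O_2(\eta^4)$. The polynomial $N^2(D-1)$ has degree at most three in each variable. By symmetry, only its coefficient of $z_1^2z_2^2$ contributes. This coefficient is $2m_2^3+6m_1m_2m_3$, so the total contribution of the first summand is $-\beta a^2$.

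Finally, $P(a)-\beta a^2$ has coefficients $O(\eta^2)$. By Lemma 6, replacing $a$ by $F(s)$ changes it by $O_2(\eta^4)$. ∎

*Proof of Theorem 1.* By (2), it suffices to rule out $\Delta s>0$. Suppose that $\Delta s>0$. Lemma 5 gives $c\eta\le m_2\le C\eta$ and $m_1\le C\eta$. Under either hypothesis of the theorem, $\eta$ is therefore as small as we wish once $\ell_0$ is large.

At both fixed points, $b/s=1/d$. Lemma 7 and (9) give
$$0=\Delta\frac{P(F)}s-\beta\,\Delta\frac{F^2}s+O\Big(\frac{\eta m_1^2}{s^+}+\eta^4+\eta^3s^+\Big)\Delta s.\tag{10}$$

First let $k\le3$. Then $P(F)=m_1^2+km_2^2\,\rho(F)\,G$, where
$$\rho(a)=\frac{1+\alpha_2a+\alpha_3a^2}{1+a+a^2/3}\ge\frac37,\qquad(\alpha_2,\alpha_3)\in[0,1]\times[0,\tfrac13].$$
The function $\rho$ is nonincreasing on $[0,1]$. This is immediate at the four corners of the rectangle, and $\rho$ is affine in $(\alpha_2,\alpha_3)$. By Lemma 4(a), $(G/s)'<0$ for $s>0$. Hence
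$$\Delta\frac{P(F)}s\le-\frac{m_1^2\,\Delta s}{s^+s^-}+\frac37m_2^2\,\Delta\frac Gs.$$
Since $s^-\le C$, the first term absorbs the first error term in (10). Let $s_0$ be a small constant. There are three cases.

- Suppose that $k\ge2$ and $s^+\le s_0$. By (3), $m_1\le\eta\sqrt{s_0}$, so $\beta\ge m_2^3\ge c\eta^3$. Also $(F^2/s)'\ge1/2$ on $(0,s_0]$. Then (10) gives $0\le-c\eta^3+C\eta^4+C\eta^3s_0$. We fix $s_0$ so that this is false for small $\eta$.
- Suppose that $s^+>s_0$. The upper half of $[s^-,s^+]$ lies in $[s_0/2,C]$, so $\Delta(G/s)\le-c\,\Delta s$. Then (10) gives $0\le-c\eta^2+C\eta^3$, which is false.
- Suppose that $k=1$. Then $P(F)=m_1^2+m_2^2F$. By (6), $F''<0$ on $[0,C]$, so $\Delta(F/s)\le-c\,\Delta s$. We reach the same contradiction as in the second case.

Now let $k=4$, with $\pi$ supported on $[0,1]$. Then $m_1\ge m_2$, so $s^-\ge c$ and $P\ge c\eta^2$. For independent $\theta,\theta'$ with law $\pi$, we have $P(a)=\mathbb E[\theta\theta'(1+\theta\theta'a)^4]$. Hence $P'/P\le4/(1+a)$. By Lemma 4(b), $(P(F)/s)'\le-c\eta^2$ on $[s^-,s^+]$. All other terms in (10) are $O(\eta^3)\Delta s$, which is again a contradiction. ∎

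## IV. Proof of Theorem 2

In this section, constants depend on $\ell$ and $r$. Let $\alpha=(dk)^{-1/2}$. Let $\pi_1$ be the law on $\{1,-\alpha\}$ with mean zero. It has $m_2=\alpha$ and $m_3=\alpha(1-\alpha)$. Let $\pi_\lambda$ be its image under $\theta\mapsto\lambda\theta$, for $\lambda\le1$.

All laws used below give a fixed positive mass to $[-3/4,3/4]$. Therefore $D\ge c$ and $|y|\le1-c$, and all functions to which we apply (4) have uniformly bounded derivatives.

As a tool, we reveal each label independently with probability $\varepsilon$. The first lemma is a second-order moment expansion of the kind used in [14], [15].

**Lemma 8.** *There are $a_0,c>0$ such that, for small $\varepsilon>0$ and $1-c\sqrt\varepsilon\le\lambda\le1$, the BP fixed point for $\pi_\lambda$ with revealed labels has $a>a_0$.*

*Proof.* Write $a_4=\mathbb Ex^4\ge a^2$. For a law with $m_1=0$, we apply (4) to $N^2/D$ and to $N^4/D^3$, and obtain
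$$b=km_2^2a+\binom k2(m_3^2-2m_2^3)a^2+O(aa_4),\qquad\mathbb Ey^4=km_2^4a_4+O(a^2).$$
Here the terms with $|S|=1$ are exact. For $|S|=2$, the part of the derivative that is even in both variables differs from its value at zero by $O(z_1^2+z_2^2)$.

The same formulas describe the task step, with $(k,m_2,m_3)$ replaced by $(d,1,0)$. A fixed point therefore satisfies
$$a=\varepsilon+(1-\varepsilon)\big(\lambda^4a+\kappa_\lambda a^2+O(aa_4)\big),\qquad a_4\le\varepsilon+\alpha^2a_4+Ca^2.$$
The coefficient $\kappa_\lambda$ is continuous in $\lambda$. Using $1/d=k\alpha^2$, we find
$$\kappa_1=\frac{k-1}2\big((1-\alpha)^2-2\alpha\big)-\frac{d-1}d=\frac{1-\alpha}2\big(k-3-(3k-1)\alpha\big).$$
Condition (5) says that $\kappa_1>0$.

The inequality for $a_4$ gives $a_4\le C(\varepsilon+a^2)$. If $a\le a_0$, with $a_0$ small and $\lambda$ close to $1$, it follows that
$$(1-\lambda^4)a\ge\varepsilon/2+\kappa_1a^2/4\ge a\sqrt{\kappa_1\varepsilon/2}.$$
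Since $a\ge\varepsilon>0$, this is impossible when $1-\lambda\le c\sqrt\varepsilon$ with $c$ small. ∎

Let
$$f_n(\pi,\varepsilon)=\ell\log2-\tfrac1nH(A\mid\mathcal G,\text{revealed labels})\ge0$$
be the relative entropy, per task, between the answers and fair coin flips. Revealing labels adds at most $\varepsilon\log2$ to it. By Lemma 8, the revealed labels make BP informative on an interval of $\lambda$ whose length has the larger order $\sqrt\varepsilon$. The next lemma compares these two effects.

**Lemma 9.** *There are $c_1>0$ and a Wasserstein neighborhood of $\pi_1$ in which $f_n(\pi,0)\ge c_1$ for all large $n$.*

*Proof.* Answers under $\pi_\lambda$ are obtained from answers under $\pi_1$ by independent flips of probability $(1-\lambda)/2$. Their conditional law $p_\lambda$ thus satisfies $\lambda\partial_\lambda p_\lambda(A)=\frac12\sum_e(p_\lambda(A)-p_\lambda(A^e))$, where $A^e$ is $A$ with entry $e$ flipped.

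Let $z_e$ be the conditional mean of $A_e$ given the graph, the other answers and the revealed labels. Differentiating the entropy gives
$$\lambda\,\partial_\lambda f_n(\pi_\lambda,\varepsilon)=\frac1n\sum_e\mathbb E[z_e\operatorname{artanh}z_e]\ge\frac1n\sum_e\mathbb Ez_e^2.$$

With high probability, the branches of a fixed depth on the two sides of $e=(i,u)$ are disjoint trees. Given only their data, the mean of $A_e$ is the product of the posterior means of $\sigma_i$ and $\theta_u$, and these two means are independent. By Jensen's inequality, the lower limit of the right side is therefore at least $\ell ab$, evaluated at the BP fixed point.

On the interval of Lemma 8, (3) gives $ab\ge ca_0^2$. Integrating over this interval and using Fatou's lemma, we get
$$\liminf_nf_n(\pi_1,0)\ge\liminf_nf_n(\pi_1,\varepsilon)-\varepsilon\log2\ge c\sqrt\varepsilon-\varepsilon\log2.$$
This is positive for small $\varepsilon$.

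Finally, suppose that two reliability laws can be coupled with $\mathbb E|\theta-\theta'|\le\delta\le1$. Then their answers can be coupled so that each differs with probability at most $\delta/2$. The values of $f_n$ differ by at most $\ell$ times the binary entropy of $\delta/2$, uniformly in $n$. ∎

We now turn relative entropy into an estimator. Related implications for other planted models appear in [16].

**Lemma 10.** *If $m_1>0$ and $f_n(\pi,0)\ge c_1$ for large $n$, then $\limsup e_n^*\le\frac12-c$. Here $c>0$ depends only on $c_1$, $\ell$ and $r$.*

*Proof.* By the chain rule, $nf_n=\sum_{j\le M}K_j$. Here $K_j\le r\log2$ is the mean relative entropy between the answers of worker $j$, given $\mathcal G$ and all earlier answers, and fair coin flips. Put $p=c_1/(2\ell\log2)$. For large $n$, some $j\le(1-p)M$ has $K_j\ge c_1r/(3\ell)$.

Let $\tau$ be a sample from the posterior of $\sigma$ given the first $j-1$ workers. Let $E$ be the set of edges of the workers $j,\dots,M$, so that $|E|\ge pn\ell$. Define
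$$R=\frac1{|E|}\sum_{(i,u)\in E}\tau_i\sigma_i,\qquad S=\frac1{|E|}\sum_{(i,u)\in E}\tau_iA_{iu}.$$

Bound the relative entropy by the $\chi^2$ divergence and apply Parseval's identity. Since $\sigma$ and $\tau$ are independent samples from the same posterior,
$$K_j\le\sum_{J\ne\emptyset}m_{|J|}^2\;\mathbb E\prod_{(i,j)\in J}\tau_i\sigma_i,$$
where $J$ ranges over the sets of edges of worker $j$. Given the earlier workers, $\sigma$ and $\tau$, these edges are drawn uniformly without replacement from the $|E|$ unused task half-edges. Each expectation is thus $\mathbb ER^{|J|}+O(1/n)$. It follows that $\mathbb E|R|\ge2^{-r}K_j-o(1)$.

Given $(\mathcal G,\sigma,\tau)$, the statistic $S$ has mean $m_1R$ and variance $O(1/n)$. Since $m_1>0$, we get $\mathbb E[R\operatorname{sign}S]\ge\mathbb E|R|-o(1)$.

Let $w_i$ be the fraction of the edges of task $i$ that lie in $E$. Let $T_i$ be a random sign with mean $w_i\tau_i\operatorname{sign}S$. Then
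$$1-2P_{err}(T)=\frac{|E|}{n\ell}\,\mathbb E[R\operatorname{sign}S]\ge p\,2^{-r}\frac{c_1r}{3\ell}-o(1).\qquad∎$$

*Proof of Theorem 2.* Fix $\lambda<1$ such that $\pi_\lambda$ lies in the interior of the neighborhood of Lemma 9. Let $\pi$ be the convolution of $\pi_\lambda$ with the uniform law on $[0,2m_1]$, where $m_1>0$ is small. Then $\pi$ has a density on $(-1,1)$ and lies in the same neighborhood. Lemma 10 gives $\limsup e_n^*\le\frac12-c$, with $c$ independent of $m_1$.

For BP, formula (4) shows that one round maps $a$ to $a'$, where
$$b\le m_1^2+km_2^2(1-m_1)^{-3}a+Ca^2,\qquad a'\le db+Cb^2.$$
As $m_1\to0$, we have $dkm_2^2\to\lambda^4<\lambda$. For small $m_1$, therefore, $a'\le Cm_1^2+\lambda a+Ca^2$. Induction from $a=0$ gives $a\le2Cm_1^2/(1-\lambda)$ in all rounds. The posterior mean at the root then has second moment $O(m_1^2)$. Hence $e_{BP}\ge\frac12-O(m_1)$. ∎

## V. Proof of Theorem 3

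Let $w=\sqrt{\Gamma/d}$ and $\eta=d^{-1/2}$. Constants now depend on $r$ and on an upper bound for $\Gamma$. For $\tau\in\{\pm1\}^n$, put
$$\psi_u(\tau)=1-w+w\prod_{e=(i,u)}(1+A_e\tau_i),\qquad L=2^{-n}\sum_\tau\prod_u\psi_u(\tau).$$
Write $R(\tau,\tau')=\frac1n\sum_i\tau_i\tau_i'$. Let $L_q$ be the part of $L$ with $R(\tau,\sigma)=q$. Then $L_q/L$ is the posterior probability of overlap $q$ with the truth. For $q\in[-1,1]$, define
$$\xi(q)=\frac\Gamma r\big((1+q)^r-1\big),\qquad\Phi(q)=\frac12\int_0^{\xi'(q)}F(s)\,ds+\frac12\big(\xi(q)-q\xi'(q)\big).$$
The next lemma adapts the constrained interpolation of El Alaoui and Krzakala [17].

**Lemma 11.** *Let $\ell$ be large. With high probability as $n\to\infty$, we have $\frac1n\log L\ge\max\Phi-C\eta$, and $\frac1n\log L_q\le\Phi(q)+C\eta$ for all attainable $q$.*

*Proof.* By symmetry we may fix $\sigma$ to be all ones. The answer vectors are then independent of each other and of $\mathcal G$. Changing one answer vector, or switching two edges, changes each logarithm by a bounded amount. By Azuma's inequality and a union bound over $q$, it suffices to prove the bounds in expectation.

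Consider either sum. Let $\langle\cdot\rangle$ denote the average over independent samples $\tau,\tau'$ from its normalized weights. Add one worker with given tasks, and expand in $w$. The expected logarithm changes by
$$w^2\,\mathbb E\big\langle K(\tau,\sigma)-\tfrac12K(\tau,\tau')\big\rangle+O(w^3),\qquad K(\tau,\tau')=\prod_i(1+\tau_i\tau_i')-1,\tag{11}$$
where the product runs over her $r$ tasks. In particular, the change is $O(w^2)$.

Suppose that all $n\ell$ worker half-edges choose tasks independently and uniformly. Reassigning surplus half-edges uniformly at random to tasks of degree below $\ell$ produces $\mathcal G$. This moves at most $n\sqrt\ell$ half-edges in expectation. By (11), we may therefore use independent choices, at a cost of $O(\sqrt\ell\,w^2)=O(\eta)$ per task. The average of $K$ over the tasks is then $(1+R)^r-1$.

Fix $q$. At time $t\in[0,1]$, keep each worker with probability $t$. Multiply the weight of $\tau$ by $\exp\sum_i(\sqrt hW_i\tau_i+h\sigma_i\tau_i-h/2)$, where $h=(1-t)\xi'(q)$ and the $W_i$ are independent standard normals. Let $J(R)=\xi(R)-\xi'(q)R$. By (11) and Gaussian integration by parts, the derivative in $t$ of the expected logarithm per task is
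$$\mathbb E\big\langle J(R(\tau,\sigma))-\tfrac12J(R(\tau,\tau'))\big\rangle+O(\eta).$$
Here we used that removing one worker changes a bounded average by $O(w)$. Since $\xi$ is convex on $[-1,1]$, we have $J\ge J(q)$.

For $L$, the weights form a posterior, so the two overlaps have the same law. The derivative is then at least $J(q)/2-C\eta$. For $L_q$, we have $R(\tau,\sigma)=q$, so the derivative is at most $J(q)/2+C\eta$.

At $t=0$, the value for $L$ is $\mathbb E\log\cosh(h+\sqrt hW)-h/2=\frac12\int_0^hF$, and the value for $L_q$ is no larger. Integrating over $t$ proves both bounds. ∎

*Proof of Theorem 3.* Let $\gamma(s)=s/(1+F(s))^k$. By (6), this function is analytic for $s>0$, has positive derivative near $0$ and near infinity, and tends to infinity. Since $k\ge5$, Lemma 4(c) gives $\gamma'(1)<0$.

Let $\Gamma_*$ be the largest value of $\gamma$ at a local maximum, attained at $s_1$. Let $s_*>s_1$ be the largest solution of $\gamma=\Gamma_*$. Then $\gamma\le\Gamma_*$ on $[0,s_*]$, and $\gamma>\Gamma_*$ on $(s_*,\infty)$.

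We have $\Phi'(q)=\frac12\xi''(q)\big(F(\xi'(q))-q\big)$. This is positive on $(-1,0]$, and at $q=F(s)$ it has the sign of $\Gamma-\gamma(s)$. For $\Gamma=\Gamma_*$, the unique maximizer of $\Phi$ is therefore $F(s_*)$.

Given a small $\delta>0$, choose $\Gamma<\Gamma_*$ so close to $\Gamma_*$ that all maximizers of $\Phi$ exceed $F(s_*)-\delta$. Let $\hat x_i=\mathbb E[\sigma_i\mid\mathcal G,A]$. For large $\ell$, Lemma 11 gives
$$\liminf_n\frac1n\sum_i\mathbb E\hat x_i^2=\liminf_n\mathbb E\langle R(\tau,\sigma)\rangle\ge F(s_*)-\delta.\tag{12}$$

By (3), $D=1+O(\eta)$ and Lemma 6, one round of the tree recursion maps $s$ to $\Gamma(1+F(s))^k+O(\eta)$. Since $\Gamma<\Gamma_*$, this map preserves $[0,s_1]$ for large $\ell$. Hence $s^-\le s_1$. Also $\gamma(s^+)=\Gamma+O(\eta)<\Gamma_*$, so $s^+\le s_*$.

Given the label $+1$, the field at the root is a sum of $\ell$ independent terms of size $O(\eta)$. Its mean and variance are $s^\pm+o(1)$, where $o(1)$ refers to $\ell\to\infty$, and $s^\pm\ge\Gamma$. By the central limit theorem, $e^\pm=Q(\sqrt{s^\pm})+o(1)$. For the same reason, the posterior mean of the oracle has second moment $F(s^+)+o(1)$.

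Now $\hat x_i$ is a conditional expectation of the oracle's posterior mean. By (12), $F(s^+)\ge F(s_*)-\delta-o(1)$. The mean squared distance between the two posterior means is the difference of their second moments, so in the limit it is at most $\delta+o(1)$. A posterior mean $x$ has error $(1-\mathbb E|x|)/2$. Therefore
$$\limsup_ne_n^*\le Q\Big(\sqrt{F^{-1}(F(s_*)-\delta)}\Big)+\sqrt\delta+o(1),\qquad e_{BP}\ge Q(\sqrt{s_1})-o(1).$$
Since $s_*>s_1$, a sufficiently small $\delta$ proves the theorem. ∎

## VI. Conclusion

Whether belief propagation is optimal for every crowd is governed by the number of tasks per worker. With at most four, a fixed amount of redundancy suffices for all reliability distributions with positive mean. With five or more, no amount of redundancy suffices for all of them. Excluding adversarial workers moves this threshold by exactly one.

Finitely many pairs remain undecided: those with $2\le r\le4$ and $2\le\ell<\ell_0$, and the 55 pairs with $r\ge5$ and $\ell\ge2$ that violate (5). The coefficient $\kappa_1$ in Lemma 8 is nonpositive for all of them, so our counterexample does not apply. It also remains open whether a polynomial-time algorithm that is not local can close the gaps in Theorems 2 and 3.

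## References

[1] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[2] D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[3] Q. Liu, J. Peng and A. Ihler. Variational inference for crowdsourcing. *NIPS*, 2012.

[4] J. Ok, S. Oh, J. Shin and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. *IEEE Transactions on Information Theory*, 2018. arXiv:1602.03619.

[5] C. Schmidt and L. Zdeborová. Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924.

[6] E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.

[7] F. Caltagirone, M. Lelarge and L. Miolane. Recovering asymmetric communities in the stochastic block model. *IEEE Transactions on Network Science and Engineering*, 2018.

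[8] C. Stegehuis and L. Massoulié. Efficient inference in stochastic block models with vertex labels. arXiv:1806.07562.

[9] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

[10] Y. Gu and Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. *COLT*, 2023.

[11] Y. Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699.

[12] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.

[13] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

[14] A. Sly. Reconstruction for the Potts model. *Annals of Probability*, 2011.

[15] F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová. Typology of phase transitions in Bayesian inference problems. *Physical Review E*, 2019.

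[16] E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. *STOC*, 2025.

[17] A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. *ISIT*, 2018.
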